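# How Much Silence Does the Capacity Trap Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the auditing game of Lukyanov (2026), enough missed audits force violation together with maximum inspector effort in every sequential equilibrium. His sufficient silence length is of order $\varepsilon^{-1}\log(1/\varepsilon)$, where $\varepsilon$ is one minus the discount factor. We find the optimal length for patient players. We assume that high effort deters a one-period violation, that constrained capacity does not, and that the prior on committed compliance is below an explicit cutoff. If the constrained audit rate is below the low-effort rate, the optimal length is an explicit multiple of $\log(1/\varepsilon)$, up to a bounded term. The multiple is larger when low effort itself deters violation. If the two rates are equal, entry still occurs, after a run of order $1/\varepsilon$. If the constrained rate is higher, sufficiently patient players never reach the trap. We also give an explicit bound for a fixed discount factor. In Lukyanov's calibration with discount factor $0.99$, it reduces the sufficient run from 9,892 periods to 30.

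## 1 Introduction

A firm that suspects its inspector of weakness need not act on the suspicion at once. It can keep complying, count the audits, and violate when it is more confident. Waiting is nearly free for a patient firm. A capable inspector may also prefer to wait, since an unsuccessful audit can alarm a firm that would otherwise have been caught later. This paper asks how long the two motives can postpone the outcome in which the firm violates and the inspector tries as hard as it can.

Lukyanov (2026) calls that outcome a capacity trap. In his model, a constrained inspector audits at rate $q$, and a functioning inspector chooses between rates $\alpha<\bar\alpha$. His Theorem 4.4 assumes $q<\alpha$ and imposes payoff and belief restrictions. It shows that, at each discount factor $\delta<1$, a finite run of missed audits forces the trap in every sequential equilibrium. With $\varepsilon=1-\delta$, that run has order $\varepsilon^{-1}\log(1/\varepsilon)$. The theorem gives no lower bound and does not cover $q\ge\alpha$.

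We determine the shortest run $K^*$ that works in every equilibrium. Let $p^*$ be the audit rate that deters a one-period violation, and put $F=(1-q)/(1-\alpha)$. Suppose that $q<p^*<\bar\alpha$ and that the compliance prior is below an explicit cutoff. As $\delta\uparrow1$, Theorem 4.5 gives the following classification, in which $\kappa>0$ solves a scalar equation.

| Audit rates | Optimal silence length $K^*$ |
|---|---|
| $q<\alpha\le p^*$ | $\log(1/\varepsilon)/\log F+\mathcal O(1)$ |
| $q<p^*<\alpha$ | $(1+1/\kappa)\log(1/\varepsilon)/\log F+\mathcal O(1)$ |
| $q=\alpha$ | of exact order $1/\varepsilon$ |
| $q>\alpha$ | infinite |

The upper bounds measure the future in audits. A violator survives $m$ audits with probability $(1-d)^m$, where $d$ is the detection probability. Distant play therefore matters little even when there is almost no discounting.

The lower bounds require an analysis of play before entry. When low effort does not deter, every equilibrium keeps effort close to its minimum until the odds of constrained capacity are of order $1/\varepsilon$. Silence is then read almost as if effort were low, which explains the first, third, and fourth rows. When low effort does deter, a firm that recognizes a functioning inspector stops violating and may never be caught. The inspector sustains high effort only once this risk is small, which produces the extra factor in the second row.

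### Related literature

The model, its filtering properties, and the idea of comparing the inspector's problem with one in which firm conduct is fixed are due to Lukyanov (2026). To our knowledge, his Theorem 4.4 is the best earlier entry result for patient players. We sharpen his comparison, prove matching lower bounds, and treat the capacity orderings that he leaves open.

Marinovic and Szydlowski (2022) and Cheynel, Cianciaruso, and Zhou (2024) study how an absence of findings erodes confidence in a monitor. Ekmekci et al. (2022) show that mimicking can suppress learning between patient players in a stopping game. The slow learning at $q=\alpha$ is similar in spirit. These papers concern different games.

Several of the tools are classical. Logarithmic waiting times under small observation costs are familiar from sequential testing (Wald, 1947; Chernoff, 1959). The number $\kappa$ is an exponent of the kind used in ruin theory (Feller, 1971). The use of product-topology compactness for infinite-horizon games follows Fudenberg and Levine (1983).

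Section 2 describes the game, and Section 3 derives the incentive recursions. Section 4 states the entry results. Sections 5 and 6 treat nondeterrent and deterrent low effort. Section 7 discusses scope. The appendices contain a limit argument and an equilibrium construction.

## 2 Model

### 2.1 Players, signals, and payoffs

A firm and an inspector meet at dates $t=0,1,\ldots$ and share the discount factor $\delta=1-\varepsilon\in(0,1)$. Their types are private, independent, and permanent. The firm is *committed* to compliance with probability $\lambda_0\in(0,1)$. Otherwise it is *strategic* and decides each period whether to violate. The inspector is *constrained* with probability $\mu_0\in(0,1)$, in which case it audits with probability $q$. Otherwise it is *functioning* and chooses low or high effort, giving audit probability $\alpha$ or $\bar\alpha$. Moves are simultaneous.

An audit detects a current violation with probability $d\in(0,1)$. The public signal is no audit ($N$), an audit without a finding ($A$), or detection. Detection ends the game with zero continuation payoffs. Apart from these signals, a player observes only its own type and actions.

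Each audit costs the inspector $c>0$. An undetected violation pays the firm $g>0$ and costs the inspector $\ell>0$. A detected violation costs the firm $f>0$ and pays the inspector $r\ge0$. Players maximize expected discounted sums. Put
$$p^*=\frac{g}{d(g+f)},\qquad R=\max\{r-c,0\},\qquad F=\frac{1-q}{1-\alpha}.$$

**Assumption 2.1.** $0<\alpha<\bar\alpha<1$ and $0<q<p^*<\bar\alpha$.

This assumption is maintained throughout. It does not order $q$ and $\alpha$.

### 2.2 Equilibrium and entry

Equilibrium means sequential equilibrium, and strategies may depend on private action histories. A *history* is a finite word in $\{N,A\}$. At a history, $\lambda$ and $\mu$ are the posteriors of commitment and constraint. Let $a$ be the total probability of violation and $x\in[\alpha,\bar\alpha]$ the functioning type's audit probability, both averaged over private histories. The firm expects an audit with probability $p=\mu q+(1-\mu)x$.

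**Definition 2.2.** A history is a *trap* if violation and high effort are prescribed at all of the strategic players' information sets there, and $p<p^*$. An equilibrium's *entry date* is
$$K=\min\{t: N^j\text{ is a trap for every }j\ge t\},$$
with $\min\emptyset=\infty$. The *optimal silence length* $K^*$ is the supremum of $K$ over equilibria.

The letters $C$ and $\zeta$ denote large and small positive constants that may change from line to line. They, and the $\mathcal O(1)$ terms, may depend on the prior, payoffs, and technology. They never depend on $\delta$, the equilibrium, or the history.

## 3 Beliefs and incentives

### 3.1 Recursions in odds

Subscripts $A$ and $N$ indicate the two successors of a history. We take the following facts from Lukyanov (2026, Lemmas 3.1–3.2, Section 3.2, and Proposition A.1). Their proofs do not use the ordering of $q$ and $\alpha$.

**Lemma 3.1.** *An equilibrium exists. In every equilibrium, a player's belief about its opponent depends only on the public history. So do the values $V$ of the strategic firm and $W$ of the functioning inspector. Beliefs satisfy*
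$$\lambda_N=\lambda,\quad \lambda_A=\frac{\lambda}{1-da},\quad \mu_N=\frac{\mu(1-q)}{1-p},\quad \mu_A=\frac{\mu q}{p}.$$
*The gain from violation is $\Delta=g-pd(g+f+\delta V_A)$. The gain from high effort is $(\bar\alpha-\alpha)\Psi$, where*
$$\Psi=-c+ad(r+\ell)+\delta\{(1-da)W_A-W_N\}.$$

Define $s=(1-\lambda)/\lambda$, $u=a/\lambda\in[0,s]$, and $O=\mu/(1-\mu)$. Thus $u=s$ means that the strategic firm violates for sure. The updates become
$$s_N=s,\qquad s_A=s-du,\qquad O_N=O\frac{1-q}{1-x},\qquad O_A=O\frac qx.\tag{1}$$
In particular, $s$ never exceeds its initial value $s_0$. For a function $Z$ of histories, write $\mathbb E_yZ'=yZ_A+(1-y)Z_N$. Then $\mathbb E_xO'=O$ and $\mathbb E_ys'=s-ydu$.

For the inspector, put $X=-W/\lambda-\alpha c/\varepsilon$ and $\psi=\Psi/\lambda$. The variable $X$ measures cost beyond the unavoidable cost of auditing a committed firm. Since $W=-a\ell+\delta W_N+x\Psi$,
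$$\psi=-c(1+s)+ud(r+\ell)+\delta(X_N-X_A),\tag{2}$$
and $X=J(x)$, where
$$\begin{aligned}J(y)&=u\ell-\alpha c+\delta X_N-y\psi\\&=(y-\alpha)c+ycs+u\{\ell-yd(r+\ell)\}+\delta\,\mathbb E_yX'.\end{aligned}\tag{3}$$
In equilibrium, $x$ minimizes $J$ on $[\alpha,\bar\alpha]$. Hence $x>\alpha$ implies $\psi\ge0$, and in that case
$$J(1)\le X\le J(y)\qquad\text{for all }y\in[0,\alpha].$$
We can therefore compare the inspector's cost with audit rates that it cannot actually choose.

For the firm, the value against a known audit rate $\theta$ is
$$v_\theta=\frac{\{g-\theta d(g+f)\}^+}{\varepsilon+\delta\theta d}.$$
Put $Q=Ov_q+v_\alpha-(1+O)V$ and $D=(1+O)\Delta$. We have $V=\delta\mathbb E_pV'+\Delta^+$. Using $(1+O)p=x(1+O_A)$ and $(1+O)(1-p)=(1-x)(1+O_N)$, we obtain
$$D=\varepsilon Ov_q+g-xd(g+f+\delta v_\alpha)+\delta dxQ_A,\tag{4}$$
$$Q=\varepsilon(Ov_q+v_\alpha)+\delta\,\mathbb E_xQ'-D^+.\tag{5}$$

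### 3.2 Bounds on continuation values

Most estimates below rest on one elementary principle.

**Lemma 3.2.** *Let $Z$ be bounded above on a history and all its continuations. Suppose that at each of them either $Z\le0$, or $Z\le\delta\mathbb E_yZ'$ for some $y\in[0,1]$. Then $Z\le0$ at all of them.*

*Proof.* The supremum $S$ of $Z^+$ is finite and satisfies $S\le\delta S$. ∎

**Lemma 3.3.** *Whenever the firm best responds, $0\le Q\le f+v_\alpha$. Violation is strictly optimal if*
$$O>O_V=\frac{\bar\alpha d(g+f+\delta v_\alpha)-g}{\varepsilon v_q}.$$
*Moreover, $\zeta/\varepsilon\le O_V\le C/\varepsilon$.*

*Proof.* For $\theta'\ge\theta$, we have $g-\theta'd(g+f)+\delta(1-\theta'd)v_\theta\le v_\theta$. By induction on the horizon, no strategy earns more than $v_\theta$ against a type whose audit probability is always at least $\theta$. Thus $V\le\mu v_q+(1-\mu)v_\alpha$. Permanent violation gives $V\ge\mu v_q-(1-\mu)f$. These are the bounds on $Q$, and (4) gives the threshold. Its order follows from $q<p^*<\bar\alpha$. ∎

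If $\alpha\le p^*$, equation (4) can be written as
$$D=\varepsilon(Ov_q+v_\alpha)-(x-\alpha)d(g+f+\delta v_\alpha)+\delta dxQ_A.\tag{6}$$
Low effort then makes violation strictly optimal. Consequently,
$$\text{if }\alpha\le p^*,\text{ every history has }u=s\text{ or }\psi\ge0.\tag{7}$$
This yields a bound on the inspector's cost that does not grow with patience. Define
$$b(s)=\begin{cases}\min\left\{\dfrac{\ell+c}{\varepsilon},\ \dfrac{\ell(1+s)+\alpha c}{\alpha d}\right\},&\alpha\le p^*,\\[2mm] (\ell+c)/\varepsilon,&\alpha>p^*.\end{cases}$$

**Lemma 3.4.** *In every equilibrium, $-Rs\le X\le b(s)s$.*

*Proof.* The inspector earns at most $-\alpha c/\varepsilon$ against a committed firm and at most $R$ against a strategic firm. This gives the lower bound. Next, $X\le J(\alpha)\le(\ell+c)s+\delta\mathbb E_\alpha X'$, so Lemma 3.2 gives $X\le(\ell+c)s/\varepsilon$.

Now let $\alpha\le p^*$. Fix a history with odds $\bar s$, put $B=\{\ell(1+\bar s)+\alpha c\}/(\alpha d)$, and consider $Z=X-Bs$ from that history onward. If $u=s$ or $u\ell\ge\alpha c$, then $\alpha cs+u\ell\le B\alpha du$. Hence $X\le J(\alpha)$ gives $Z\le\delta\mathbb E_\alpha Z'$. Otherwise $u<s$ and $u\ell<\alpha c$. By (7), $X\le J(0)\le\delta X_N$, so $Z\le\delta Z_N$. Lemma 3.2 completes the proof. ∎

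## 4 Entry after missed audits

We first give an explicit guarantee at a fixed discount factor. We then state the sharp result for patient players.

### 4.1 A sufficient region that counts audits

Following Lukyanov, consider the auxiliary problem in which the strategic firm is made to violate forever. Write $X^\circ(s)$ and $\psi^\circ(s)$ for its optimal cost and effort gain. Permanent low effort costs $ks$ in this problem and has effort gain $G(s)$, where
$$k=\frac{\alpha c+\ell-\alpha d(r+\ell)}{\varepsilon+\delta\alpha d},\qquad G(s)=sd(r+\ell+\delta k)-c(1+s).$$
Thus $-Rs\le X^\circ(s)\le ks\le b(s)s$. Direct substitution gives
$$s\ell-\alpha c=\varepsilon ks+\alpha G(s).\tag{8}$$
The inequality $G(s)>0$ is Lukyanov's compliance restriction $\lambda<1-a^\circ_\delta$. By (8), $G(s)$ has a positive limit as $\delta\uparrow1$ exactly when
$$s>s^\circ=\alpha c/\ell.$$
The next lemma restates part of his Lemma 4.3. We include its short proof in the present variables.

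**Lemma 4.1.** *If $G(s)>0$, then $\psi^\circ(s)\ge\frac{\varepsilon+\delta\alpha}{\varepsilon+\delta\bar\alpha}G(s)$. If $G(s)<0$, then $\psi^\circ(s)=G(s)$.*

*Proof.* Let $U^\circ(s)=X^\circ(s)-ks\le0$. By (2), (3), and (8),
$$\psi^\circ=G+\delta\{U^\circ(s)-U^\circ((1-d)s)\},\qquad \varepsilon U^\circ(s)=\alpha G-x\psi^\circ.$$
Therefore $(\varepsilon+\delta x)\psi^\circ\ge(\varepsilon+\delta\alpha)G$, which proves the first claim. If $G(s)<0$, the affine function $G$ is negative on $[0,s]$. Permanent low effort then solves the Bellman equation on that interval. ∎

**Theorem 4.2.** *Let $q\le\alpha$ and $\delta\in(0,1)$. Consider a history with $G(s)>0$ in any equilibrium. Choose an integer $m\ge0$ such that $\hat s=(1-d)^{m+1}s$ satisfies*
$$2\delta^{m+1}\hat s\{R+b(\hat s)\}<\frac{\varepsilon+\delta\alpha}{\varepsilon+\delta\bar\alpha}G(s).\tag{9}$$
*If $O>\bar O=O_V(\bar\alpha/q)^m$, the history and all its silent continuations are traps. When $q<\alpha$, a run of $\min\{j\ge0:OF^j>\bar O\}$ missed audits therefore suffices from any starting odds $O$.*

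*If instead $q<\alpha$ and $G(s)<0$, every sufficiently long silent continuation has low effort.*

*Proof.* Suppose $O>\bar O$. A missed audit does not lower $O$, and a clean audit multiplies it by at least $q/\bar\alpha$. By Lemma 3.3, violation is strict at every continuation with at most $m$ further audits, however many periods it contains.

For $0\le j\le m+1$, all continuations with exactly $j$ further audits have strategic odds $(1-d)^js$. Let $e_j$ be the supremum of $|X-X^\circ|$ over them. By Lemma 3.4, these suprema are finite and $e_{m+1}\le\hat s\{R+b(\hat s)\}$.

For $j\le m$, the two costs obey the same Bellman equation. Hence $e_j\le\delta\max\{e_j,e_{j+1}\}$, which implies $e_j\le\delta e_{j+1}$. By (2),
$$|\psi-\psi^\circ(s)|\le\delta(e_0+e_1)\le2\delta^{m+1}e_{m+1}.\tag{10}$$
Lemma 4.1 and (9) give $\psi>0$. Also, $\Delta>0$ and $V_A\ge0$ give $p<p^*$. Further silence preserves $s$ and multiplies $O$ by at least $F\ge1$. This proves the first part.

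For the last claim, choose $m$ so that the left side of (9) is below $|G(s)|$, and apply (10) once $O>\bar O$. ∎

Lukyanov's region requires $O>O_F(\bar\alpha/q)^{M+1}$, where $O_F$ is the expression for $O_V$ with $v_q$ in place of $v_\alpha$. Under his hypotheses, $O_V\le O_F$, and any of his admissible horizons $M$ satisfies (9) as a choice of $m$. Theorem 4.2 thus strictly enlarges his patient-player region at every discount factor.

If $\alpha\le p^*$ and $s>s^\circ$, a single $m$ satisfies (9) for all $\delta$ near one. In that case
$$\bar O\le C/\varepsilon.\tag{11}$$

### 4.2 Entry without capacity separation

When $q=\alpha$, silence carries no information under low effort. Entry still occurs because the inspector cannot remain at low effort for long while the firm violates.

**Proposition 4.3.** *Let $q=\alpha$. If $G(s_0)>0$, then $K^*<\infty$. If $s_0>s^\circ$, then for $\delta$ near one, every equilibrium and every $t$ satisfy*
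$$K\le t+C+\frac{C}{\varepsilon O_t},\tag{12}$$
*where $O_t$ denotes the odds after $t$ missed audits.*

*Proof.* Put $U=X-ks$ and $\bar U=\alpha G(s_0)/\varepsilon>0$. Where $u=s$, the inequality $X\le J(\alpha)$ gives $U\le\delta\mathbb E_\alpha U'$. Where $\psi\ge0$, the inequality $X\le J(0)$ and (8) give $U\le\alpha G(s)+\delta U_N$. One of these cases applies by (7). Also $G(s)\le G(s_0)$, since $G$ is affine and $G(0)<0$. Lemma 3.2 gives $U\le\bar U$ everywhere, and hence $U\le\delta\bar U$ wherever $u=s$.

Call a date on the silent path *idle* if $u=s$ and $\psi\le0$. At an idle date,
$$U\ge\alpha G(s_0)+\delta U_N.$$
Over consecutive idle dates, $\bar U-U$ starts at no less than $\varepsilon\bar U$ and grows by a factor of at least $1/\delta$ per period. Lemma 3.4 therefore bounds the length of an idle stretch uniformly over equilibria. If $s_0>s^\circ$ and $\delta$ is near one, then $|U|\le C$ and $U-U_N\ge\zeta$ at idle dates. The bound is then independent of $\delta$.

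At any other date, either $x=\bar\alpha$ or $D\le0$. As long as $O\le\bar O$, equations (1) and (6) imply
$$\frac1O-\frac1{O_N}=\frac{x-q}{(1-q)O}\ge\iota=\min\left\{\frac{\bar\alpha-q}{\bar O},\frac{\varepsilon v_q}{d(g+f+\delta v_q)}\right\}.$$
The odds never fall along silence. They exceed $\bar O$ after at most $1+1/(\iota O_t)$ further non-idle dates, and Theorem 4.2 applies. For patient players, (11) gives $\iota\ge\zeta\varepsilon$, which proves (12). ∎

**Example 4.4.** Lukyanov's calibration is
$$(g,f,c,r,\ell,d,q,\alpha,\bar\alpha)=(1,4,0.3,1,1,0.9,0.02,0.2,0.8),$$
with $(\lambda_0,\mu_0)=(0.05,0.5)$. The choice $m=1$ is admissible at every $\delta$: the left side of (9) is below $3$ and the right side exceeds $7$. At $\delta=0.5$, $m=0$ is also admissible.

| $\delta$ | $O_V$ | $m$ | Run in Theorem 4.2 | Run in his Theorem 4.4 |
|---|---|---|---|---|
| 0.5 | 2.98 | 0 | 6 | 61 |
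| 0.9 | 3.64 | 1 | 25 | 575 |
| 0.95 | 4.29 | 1 | 26 | 1,396 |
| 0.99 | 9.11 | 1 | 30 | 9,892 |
| 0.999 | 62.53 | 1 | 39 | 140,888 |

A run of length $j$ has probability at least $\mu_0(1-q)^j$. At $\delta=0.99$, the guaranteed entry probability rises from about $8\times10^{-88}$ to more than $0.27$.

### 4.3 The optimal silence length

For $q<\alpha$, let $\kappa$ be the positive solution of
$$\alpha(1-d)(\alpha/q)^\kappa+(1-\alpha)F^{-\kappa}=1.\tag{13}$$
It exists and is unique because the left side is convex, equals $1-\alpha d$ at zero, and tends to infinity. Since $F>1$, we also have $(1-d)(\alpha/q)^\kappa>1$.

**Theorem 4.5.** *Maintain Assumption 2.1 and fix a prior with $\lambda_0<\ell/(\ell+\alpha c)$, or equivalently $s_0>s^\circ$. The following statements hold for all $\delta$ sufficiently close to one.*

*(a) If $q<\alpha\le p^*$, every equilibrium has*
$$K=\frac{\log(1/\varepsilon)}{\log F}+\mathcal O(1).$$

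*(b) If $\alpha>p^*$, then*
$$K^*=\Big(1+\frac1\kappa\Big)\frac{\log(1/\varepsilon)}{\log F}+\mathcal O(1).$$
*In every equilibrium, the odds at entry satisfy $\zeta\le\varepsilon^{1+1/\kappa}O_K\le C$.*

*(c) If $q=\alpha$, every equilibrium has $\zeta\le\varepsilon K\le C$. If, in addition, $\nu=(s_0-s^\circ)/(ds^\circ)$ is not an integer, then uniformly over equilibria,*
$$\lim_{\delta\uparrow1}\varepsilon K=\frac{(1-q)\log(1/\mu_0)}{(1-q/p^*)(\lfloor\nu\rfloor+1/d)}.$$

*(d) If $q>\alpha$, no history is a trap in any equilibrium.*

Section 5 proves parts (a), (c), and (d). Section 6 proves part (b).

## 5 Delay when low effort does not deter

Throughout this section, $\alpha\le p^*$. Put
$$z=\varepsilon(1+O)=\frac{1-\delta}{1-\mu}.$$
This ratio compares the cost of waiting with the firm's remaining doubt about the inspector. When it is small, all equilibria prescribe nearly the same behavior.

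**Lemma 5.1.** *For every $\gamma>0$, there is $\eta>0$ such that, at any discount factor and in any equilibrium, $z\le\eta$ implies*
$$x-\alpha\le\gamma,\qquad |u-\min\{s,s^\circ\}|\le\gamma.$$

The proof is in Appendix A.1. The lemma implies that each audit removes a definite amount of strategic probability. We use this to obtain a linear estimate.

**Proposition 5.2.** *There are constants $C,\eta>0$ and an integer $n$, independent of $\delta$ and the equilibrium, with the following properties.*

*(i) At every history, $Q\le Cz$ and $x-\alpha\le Cz$.*

*(ii) Every trap has $z>\eta$. On any path to a trap, at most $n$ audits precede the first history with $z>\eta$.*

*Proof.* Lemma 3.4 and (2) give $\psi\le-c+Cs$. There is thus a constant $\underline s>0$ such that effort is low whenever $s\le\underline s$. It stays low after such a history, so permanent violation gives $Q=0$ there.

Let $u_0=\frac12\min\{\underline s,s^\circ\}$. By Lemma 5.1, choose $\eta$ so that $z\le\eta$ implies $x<\bar\alpha$, and also implies $u\ge u_0$ when $s>\underline s$. A trap has $z>\eta$, and it and all its predecessors have $s>\underline s$. Until $z$ first exceeds $\eta$, each audit on the path lowers $s$ by at least $du_0$. This proves (ii) with $n=\lceil s_0/(du_0)\rceil$.

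For (i), put $\Phi=z(C_1+C_2s)$. Since $Q\le C$, we can choose $C_1$ so that $Q\le\Phi$ whenever $z>\eta$. The same inequality holds when $s\le\underline s$. At every remaining history,
$$\Phi-\mathbb E_x\Phi'=C_2du\,\varepsilon(x+qO)\ge C_2du_0\min\{\alpha,q\}\,z,$$
while (5) gives $Q\le Cz+\delta\mathbb E_xQ'$. For large $C_2$, Lemma 3.2 applies to $Q-\Phi$ and gives $Q\le Cz$.

If $z\le\eta$ and $s>\underline s$, then $u>0$, so $D\ge0$. Equation (6) and $xz_A\le z$ give $x-\alpha\le Cz$. In the other cases this bound is immediate. ∎

*Proof of Theorem 4.5(a), (c), and (d).* The upper bound in (a) follows from Theorem 4.2 and (11). The upper bound in (c) is (12) at $t=0$.

For the lower bounds, let $q\le\alpha$. After either signal, (1) gives $z'\le z(1-q)/(1-x)$. Proposition 5.2(i) then yields
$$\frac1{z'}\ge\frac1{Fz}-C.$$
If $F>1$, iteration gives $1/z_t\ge F^{-t}/z_0-C$ along every path. Since $z_0=\varepsilon(1+O_0)$, we have $z\le\eta$ through a date
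$$t^*=\lfloor\log(1/\varepsilon)/\log F-C\rfloor.\tag{14}$$
If $F=1$, iteration gives $1/z_t\ge1/z_0-Ct$, so $z\le\eta$ through date $\zeta/\varepsilon$. Proposition 5.2(ii) excludes a trap at these dates. The limit in (c) is computed in Appendix A.2.

For (d), let $\bar z=\varepsilon\{1+O_0(q/\alpha)^n\}$. Take $\varepsilon$ so small that $\bar z\le\eta$ and $C\bar z<q-\alpha$. Whenever $z\le\bar z$, Proposition 5.2(i) gives $x<q$, so silence lowers $O$. An audit multiplies $O$ by at most $q/\alpha$. By induction, every history with at most $n$ audits has $z\le\bar z$. Proposition 5.2(ii) then rules out every trap. ∎

Because these estimates cover all paths, they also determine how likely the trap is.

**Corollary 5.3.** *Under the hypotheses of Theorem 4.5(a), let $\beta=-\log(1-q)/\log F$. In every equilibrium, the probability $P$ of ever reaching a trap satisfies*
$$\zeta\varepsilon^\beta\le P\le C\varepsilon^\beta\{\log(1/\varepsilon)\}^n.$$

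*Proof.* The lower bound follows from $P\ge\mu_0(1-q)^K$. By (14) and Proposition 5.2(ii), a path to a trap has at most $n$ audits in its first $t^*$ periods. There are at most $(t^*+1)^n$ such initial records, and each has probability at most $(1-q)^{t^*-n}$. ∎

## 6 Delay when low effort deters

Now let $\alpha>p^*$, so that $q<\alpha$ and $v_\alpha=0$. Put $w=O/O_V$ and $g_0=\bar\alpha d(g+f)-g$. Then $\varepsilon Ov_q=g_0w$, and the firm violates whenever $w>1$. The constants in the next two lemmas do not depend on initial beliefs.

### 6.1 Waiting and the risk of escape

**Lemma 6.1.** *There is $\underline w\in(0,1)$, independent of $\delta$ and of the inspector's strategy, such that a best-responding firm strictly prefers compliance when $w\le\underline w$.*

*Proof.* By (1), $\mathbb E_x\sqrt{w'}\le\rho\sqrt w$, where
$$\rho=\max_{x\in[\alpha,\bar\alpha]}\left\{\sqrt{qx}+\sqrt{(1-q)(1-x)}\right\}<1.$$
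For $w\le1$, equation (5) gives $Q\le g_0\sqrt w+\delta\mathbb E_xQ'$. For $w>1$, we have $Q\le f$. Lemma 3.2 yields $Q\le\max\{f,g_0/(1-\rho)\}\sqrt w$. By (4),
$$D\le g_0w+C\sqrt w-(\alpha-p^*)d(g+f),$$
which is negative for small $w$. ∎

A strategic firm that stops violating for good imposes audit costs of order $1/\varepsilon$. The next lemma shows that this cost enters with weight $w^{-\kappa}$. We state it also for public strategy profiles that need not be equilibria. For these, values are computed from following the profile, and (1)–(3) remain valid.

**Lemma 6.2.** *Consider an equilibrium, or any public profile in which $u=0$ for $w\le\underline w$, $u=s$ for $w>1$, and $x>\alpha$ implies $\psi\ge0$. Then $Y=X+rs$ satisfies*
$$\zeta s\frac{\min\{1,w^{-\kappa}\}}{\varepsilon}\le Y\le Cs\left(1+\frac{\min\{1,w^{-\kappa}\}}{\varepsilon}\right).$$

*Proof.* Equilibria have the three listed properties. The first paragraph of the proof of Lemma 3.4 applies and gives $Y\ge0$ and $X\le(\ell+c)s/\varepsilon$.

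*Upper bound.* Choose $y_0\in(0,\alpha]$ with $y_0(\bar\alpha/q)^\kappa+F^{-\kappa}\le1$, and set
$$\Phi=(\ell+c)s\left\{\frac1{y_0d}+\frac{w^{-\kappa}}\varepsilon\right\}.$$
If $w\le1$, then $X\le\Phi$. If $w>1$, take $y=\alpha$ when $x=\alpha$, and $y=y_0$ otherwise. In both cases,
$$X\le J(y)\le(\ell+c)s+\delta\mathbb E_yX'.$$
Equation (13), or the choice of $y_0$, gives $\mathbb E_y[s'(w')^{-\kappa}]\le sw^{-\kappa}$. Hence $\Phi\ge(\ell+c)s+\mathbb E_y\Phi'$. Lemma 3.2 gives $X\le\Phi$ everywhere.

*Lower bound.* For $y\in[\alpha,1]$, equation (3) gives
$$\begin{aligned}J(y)+rs&=(y-\alpha)c+ycs+u\ell(1-yd)+\varepsilon r\mathbb E_ys'+\delta\mathbb E_yY'\\&\ge\alpha cs+\delta\mathbb E_yY'.\end{aligned}\tag{15}$$
Apply Lemma 3.2 to $(\alpha cs/\varepsilon)(1-w/\underline w)-Y$. This function is nonpositive when $w\ge\underline w$. Elsewhere $s'=s$ and $\mathbb E_xw'=w$, so (15) supplies the required recursion. It follows that $Y\ge\alpha cs/(2\varepsilon)$ when $w\le\underline w/2$.

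Now put $w_1=q\underline w/(2\bar\alpha)$ and
$$\Phi=\frac{\alpha cs}{2\varepsilon}\min\{1,(w/w_1)^{-\kappa}\}.$$
We have shown that $\Phi\le Y$ when $w\le\underline w/2$. Any other history has $w>w_1$, as do both its successors, and $s_A\ge(1-d)s$. If $x=\alpha$, equation (13) gives $\mathbb E_\alpha\Phi'\ge\Phi$. If $x>\alpha$, then $X\ge J(1)$, and $(1-d)(x/q)^\kappa>1$ gives $\Phi_A\ge\Phi$. Since $\varepsilon\Phi\le\alpha cs$, inequality (15) yields
$$\Phi-Y\le\delta\mathbb E_y(\Phi'-Y'),$$
with $y=\alpha$ or $y=1$, respectively. Lemma 3.2 gives $\Phi\le Y$. ∎

### 6.2 Entry odds and the slowest equilibrium

**Proposition 6.3.** *Let $\alpha>p^*$. For $\delta$ near one, there is an equilibrium with low effort at every history where $w\le\zeta\varepsilon^{-1/\kappa}$.*

Appendix B constructs this equilibrium.

*Proof of Theorem 4.5(b).* Fix an integer $m$ and suppose that a silent history has $w>\varepsilon^{-1/\kappa}(\bar\alpha/q)^{m+1}$. Every continuation with at most $m+1$ audits has $w>\varepsilon^{-1/\kappa}$. Lemma 6.2 therefore gives $e_{m+1}\le C(1-d)^{m+1}$ in (10), with $C$ independent of $m$. By Lemma 4.1, $\psi^\circ(s_0)\ge\zeta$. For a sufficiently large fixed $m$, the history and its silent continuations are thus traps.

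Each missed audit multiplies $O$ by a factor between $F$ and $(1-q)/(1-\bar\alpha)$. Since $O_V\le C/\varepsilon$, the upper bounds on $K^*$ and $O_K$ follow.

For the lower bound on $O_K$, let $w$ be the value at date $K$. Lemma 6.1 gives $w>\underline w$. From that date on, $\psi\ge0$ along silence, so $X\le J(0)$ gives $Y\le(\ell+r)s_0+Y_N$. Iterate $j$ times and use both sides of Lemma 6.2:
$$\zeta\frac{w^{-\kappa}}\varepsilon\le C(j+1)+CF^{-j\kappa}\frac{w^{-\kappa}}\varepsilon.$$
Choose a fixed $j$ with $CF^{-j\kappa}\le\zeta/2$. Then $w^{-\kappa}\le C\varepsilon$, as required.

Finally, in the equilibrium of Proposition 6.3, effort is low and $O_t=O_0F^t$ along silence until $O_t$ exceeds $\zeta\varepsilon^{-1-1/\kappa}$. This gives the matching lower bound on $K^*$. ∎

## 7 Implications and scope

The results separate the difficulty of proving entry from the delay that equilibrium actually imposes. Under capacity separation, the necessary silence grows only logarithmically with patience. It does grow, however, so no bound is uniform in $\delta$. Entry can likewise have substantial probability at a high discount factor, as in Example 4.4, although Corollary 5.3 shows that this probability eventually tends to zero.

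Both restrictions in the entry guarantee are close to necessary. For patient players, the ordering $q<\alpha$ can be weakened to $q\le\alpha$ and no further. When $q<\alpha$, reversing the compliance inequality $G(s)>0$ makes long silence force low effort. We do not treat the equality $G(s)=0$.

Some limits remain. When $\alpha>p^*$, the exact coefficient concerns the slowest equilibrium. In other equilibria, we determine the entry odds and the entry date only within constant factors. When $q=\alpha$ and $\nu$ is an integer, we obtain only the order of $K$. The bounded terms in Theorem 4.5 need not be uniform near the boundaries between its cases, so Theorem 4.2 is the appropriate result for numerical work.

## 8 Conclusion

For patient players and a compliance prior below the stated cutoff, the position of the low-effort audit rate decides how much silence the trap requires. If that rate exceeds the constrained rate, logarithmic silence is necessary and sufficient, with a larger coefficient once low effort deters. If the rates coincide, learning depends on a small amount of extra effort and takes a time of order $1/(1-\delta)$. If the low-effort rate is the smaller one, the trap does not arise.

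## Appendix A. Play before entry

### A.1 Proof of Lemma 5.1

*Step 1: the limiting system.* Let $\mathcal L$ be the set of arrays $(s,u,x,X,Q)$, indexed by finite words in $\{N,A\}$, that satisfy the following conditions at every node.

1. The bounds $0\le u\le s\le s_0$, $\alpha\le x\le\bar\alpha$, $-rs\le X\le Cs$, and $0\le Q\le C$ hold, with $C$ fixed by Lemmas 3.3–3.4. The variable $s$ updates as in (1).
2. We have $X=J(x)$, with $\psi$ and $J$ given by (2)–(3) at $\delta=1$. If $u<s$, then $\psi\ge0$. If $x<\bar\alpha$, then $\psi\le0$.
3. We have $Q=\mathbb E_xQ'-D^+$, where $D=-(g/\alpha)(x-\alpha)+dxQ_A$. If $u>0$, then $D\ge0$.

These conditions are closed, so $\mathcal L$ is compact in the product topology. Every subtree of an element is again an element.

Take any sequence of equilibrium histories with $z\to0$. Then $\delta\to1$, and (1) shows that $z\to0$ at each fixed continuation. Also $d(g+f+\delta v_\alpha)\to g/\alpha$. By (2)–(7), a subsequence of the continuation arrays converges to an element of $\mathcal L$. It therefore suffices to prove that every element has $x=\alpha$ and $u=u^*$, where $u^*=\min\{s,s^\circ\}$.

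*Step 2: violation occurs only at low effort.* Generate a random path by choosing $A$ with probability $x$ at each node. The nonnegative function $Y=X+rs$ satisfies $Y\ge c(x-\alpha)+\mathbb E_xY'$, by (3). Hence $\mathbb E\sum_t(x_t-\alpha)<\infty$.

Condition 3 gives
$$Q\le(g/\alpha)(x-\alpha)+x(1-d)Q_A+(1-x)Q_N.$$
The continuation weights sum to at most $1-\alpha d$. Iteration therefore bounds $Q$ at any node by $g/\alpha$ times the expected remaining sum of $x_t-\alpha$. Condition 3 also gives $Q\le\mathbb E_xQ'$. Applying this second inequality for the first $j$ periods yields
$$Q\le\frac g\alpha\,\mathbb E\sum_{t\ge j}(x_t-\alpha).$$
Letting $j\to\infty$ shows that $Q$ vanishes identically. By condition 3, $u>0$ implies $x=\alpha$.

*Step 3: the inspector's cost.* Let $k_1$ be the value of $k$ at $\delta=1$, and define
$$S(s)=c\sum_{j\ge0}(s-s^\circ-jds^\circ)^+,\qquad U=X-k_1s-S(s).$$
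Using $u(x-\alpha)=0$ in the two forms of (3), we obtain
$$U-U_N=\ell(u-s^\circ)-x\psi,\tag{16}$$
$$U-\mathbb E_xU'=c(1+s)(x-\alpha)+\alpha\{c(s-u)+S(s-du)-S(s)\}.\tag{17}$$
The expression in braces is strictly decreasing in $u$ and vanishes at $u^*$. Also $U=0$ when $s=0$.

Suppose that the maximum of $U$ at the root, taken over $\mathcal L$, is positive. By compactness, choose a maximizer with the smallest $s$. Then $s>0$. If $u<u^*$, condition 2 gives $\psi\ge0$, and (16) gives $U<U_N$, which is impossible. If $u\ge u^*$, then $x=\alpha$, and (17) gives $U\le\mathbb E_xU'$. The subtree at $A$ is then a maximizer with smaller $s$, which is also impossible.

Suppose next that the minimum is negative, and choose a minimizer with the smallest $s$. Again $s>0$. If $u>u^*$, then $u>s^\circ$ and $x=\alpha$. Hence $\psi\le0$, and (16) gives $U>U_N$. If $u<u^*$, equation (17) gives $U>\mathbb E_xU'$. Both contradict minimality. If $u=u^*$, then $U=\mathbb E_xU'$, so the subtree at $A$ is a minimizer with smaller $s$.

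Thus $U$ vanishes identically. Equation (17) and $u(x-\alpha)=0$ now force $x=\alpha$ and $u=u^*$. ∎

### A.2 The constant at equal audit floors

Let $q=\alpha$, and suppose that $\nu$ is not an integer. Put $v=g/(qd)-g-f$, the limit of $v_q$. Take any sequence of silent equilibrium histories with $z\to0$. By Proposition 5.2, we may pass to a subsequence along which the arrays converge and $Q/z$ has a bounded limit $\widetilde Q$ at every node.

By Appendix A.1, a node with $j\le\lceil\nu\rceil$ audits has limiting strategic odds $s_0-jds^\circ$. These exceed $s^\circ$ for $j<\lceil\nu\rceil$ and are below it for $j=\lceil\nu\rceil$.

At a node with limiting odds below $s^\circ$, equation (16) gives a negative limit for $\psi$. Thus $x=q$ there eventually, and (5)–(6) give
$$\widetilde Q=q(1-d)\widetilde Q_A+(1-q)\widetilde Q_N.$$
This holds throughout that node's subtree, so boundedness implies $\widetilde Q=0$.

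At a node with limiting odds above $s^\circ$, the firm eventually mixes and $D=0$. Equation (5) gives $\widetilde Q=v+\mathbb E_q\widetilde Q'$. Boundedness and backward induction on $j$ yield $\widetilde Q=(\lceil\nu\rceil-j)v/q$. Setting $D=0$ in (6) at the root, we obtain
$$\frac{x-q}{z}\longrightarrow\xi=\frac{qv}{g}(1+d\lfloor\nu\rfloor)=\Big(1-\frac q{p^*}\Big)\Big(\lfloor\nu\rfloor+\frac1d\Big).$$

Fix $\gamma\in(0,\xi)$. Since the sequence was arbitrary, there is $\eta>0$ such that every silent history with $z\le\eta$ has $|(x-q)/z-\xi|\le\gamma$ and is not a trap. Let $\tau$ be the first silent date with $z>\eta$. By (12), $0\le K-\tau\le C+C/\eta$ for small $\varepsilon$.

Before $\tau$, we have $p-q=\varepsilon(x-q)/z$. Each increment
$$\log\mu_N-\log\mu=\log\frac{1-q}{1-p}$$
therefore lies within $\varepsilon\gamma/(1-q)+C\varepsilon^2$ of $\varepsilon\xi/(1-q)$. Since $1-\mu_\tau<\varepsilon/\eta$, the sum of these increments tends to $\log(1/\mu_0)$. Letting $\varepsilon\to0$ and then $\gamma\to0$ gives $\varepsilon K\to(1-q)\log(1/\mu_0)/\xi$, uniformly over equilibria. ∎

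## Appendix B. An equilibrium with the longest delay

We prove Proposition 6.3. The argument imposes low effort on a bounded range of $w$ and then shows that the restriction does not bind.

*Step 1: a restricted profile.* Fix $\bar w\ge F$ so large that
$$f/\bar w<g_0\underline w(1-F^{-1/2}).\tag{18}$$
Let $\bar x(w)\in[\alpha,\bar\alpha]$ be continuous, equal to $\alpha$ for $w\le\bar w$, and equal to $\bar\alpha$ for $w\ge2\bar w$.

A public profile specifies a violation probability $\sigma$ and an audit rate $x$ at each history. These profiles form a compact convex product of intervals. Beliefs and discounted values at each history are continuous in the profile. Map a profile to the set of profiles that, at every history, maximize $\sigma D$ over $[0,1]$ and $x\psi$ over $[\alpha,\bar x(w)]$.

This correspondence has a closed graph and nonempty convex values. Any such correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point (Fan, 1952; Glicksberg, 1952). Fix one. The firm best responds, by the one-shot deviation principle, and $x>\alpha$ implies $\psi\ge0$.

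*Step 2: the firm's threshold.* Let $Q^L(w)$ be the value of $Q$ when the functioning type always uses low effort. By (4)–(5), it is the bounded solution of
$$Q=\min\Big\{g_0w+\delta\mathbb E_\alpha Q',\ \ \alpha d(g+f)-g+\delta[\alpha(1-d)Q_A+(1-\alpha)Q_N]\Big\},$$
with successors $wq/\alpha$ and $wF$. Value iteration shows that $Q^L$ is continuous and nondecreasing. The associated gain
$$D^L(w)=g_0w+g-\alpha d(g+f)+\delta d\alpha Q^L(wq/\alpha)$$
thus increases at rate at least $g_0$. By Lemmas 3.3 and 6.1, its zero $\theta$ lies in $[\underline w,1]$.

Our profile obeys the same recursion wherever $w\le\bar w$, and both $Q$ and $Q^L$ lie in $[0,f]$. Lemma 3.2, applied to $|Q-Q^L(w)|-fw/\bar w$, gives $|D-D^L(w)|\le f/\bar w$ for $w\le1$. By (18) and Lemma 3.3, the firm complies for $w\le\theta F^{-1/2}$ and violates for $w>\theta F^{1/2}$. With $\omega=wF^{1/2}/\theta$, this says
$$s\mathbf 1_{\{\omega>F\}}\le u\le s\mathbf 1_{\{\omega>1\}}.\tag{19}$$
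Note that $w\le\omega\le Cw$. In particular, $x>\alpha$ implies $\omega>F$.

*Step 3: a benchmark cost.* Let $\chi(\omega)=1-d\mathbf 1_{\{\omega>1\}}$, and let $H$ be the bounded solution of
$$H(\omega)=\alpha c+\delta\{\alpha\chi(\omega)H(\omega q/\alpha)+(1-\alpha)H(\omega F)\}.\tag{20}$$
By value iteration, $H$ is nonincreasing and lies in $[0,\alpha c/\varepsilon]$. We need three estimates.

First, consider the profile with $x=\alpha$ and $u=s\mathbf 1_{\{w>1\}}$ everywhere. The expected sum of $u$ is at most $s/(\alpha d)$, so (3) gives $|X-sH(w)|\le Cs$. Lemma 6.2 implies
$$\zeta\min\{1,\omega^{-\kappa}\}/\varepsilon-C\le H(\omega)\le C\min\{1,\omega^{-\kappa}\}/\varepsilon+C.\tag{21}$$

Second, for $\omega>1$,
$$(1-d)H(\omega q/\alpha)\ge(1+\zeta)H(\omega)-C,\qquad H(\omega F)\le(1-\zeta)H(\omega)+C.\tag{22}$$
To see this, iterate (20) along silence:
$$H(\omega)\le c+(1-d)\sum_{t\ge0}\alpha(1-\alpha)^tH(\omega F^tq/\alpha).$$
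By (21), some fixed $j$ satisfies $H(\omega F^jq/\alpha)\le\frac12H(\omega q/\alpha)+C$ for all $\omega>1$. Use this for term $j$ and monotonicity for the others. The first inequality in (22) follows. For the second, (20) and $\varepsilon H\le\alpha c$ give
$$H(\omega)\ge\alpha(1-d)H(\omega q/\alpha)+(1-\alpha)H(\omega F),$$
into which we substitute the first.

Third, let $I(\omega)=H(\omega q/\alpha)-H(\omega)\ge0$. For each fixed $\omega_0\in(0,1)$,
$$\inf_{\omega\in[\omega_0,1]}I(\omega)\to\infty\quad\text{as }\delta\uparrow1.\tag{23}$$
Indeed, subtracting two copies of (20) gives
$$I(\omega)\ge\delta(1-\alpha)I(\omega F)+\delta\alpha(1-d)I(\omega q/\alpha)+\delta\alpha dH(1)\mathbf 1_{\{1<\omega\le\alpha/q\}}.$$
From $[\omega_0,1]$, a bounded number of multiplications by $F$ and then by $q/\alpha$ reaches $(1,\alpha/q]$. Since $H(1)\to\infty$ by (21), claim (23) follows.

*Step 4: bounds for the restricted profile.* Put $e(\omega)=\min\{1,\bar\alpha\omega/q\}$. We claim that, for a large constant $C_1$,
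$$sH(\omega)-C_1se(\omega)\le X\le sH(\omega/F)+C_1se(\omega).\tag{24}$$
If $u>0$, then $e=1$ at the history and both successors. If $u=0$, then $x=\alpha$, and concavity gives $\mathbb E_\alpha e(\omega')\le e(\omega)$. Consequently,
$$se(\omega)-\delta\mathbb E_y[s'e(\omega')]\ge ydu\tag{25}$$
for $y=\alpha$, and for every $y\in[0,1]$ when $u>0$.

Suppose first that $x=\alpha$. By (3), $|X-\alpha cs-\delta\mathbb E_\alpha X'|\le Cu$. By (19)–(20),
$$sH(\omega)\le\alpha cs+\delta\mathbb E_\alpha[s'H(\omega')],\qquad sH(\omega/F)\ge\alpha cs+\delta\mathbb E_\alpha[s'H(\omega'/F)].$$

Suppose next that $x>\alpha$, so that $u=s$, $\omega>F$, and $\psi\ge0$. For the lower bound we use $y=1$. Equations (3) and (22), together with monotonicity of $H$, give
$$X\ge J(1)\ge\delta X_A-Cu,\qquad sH(\omega)\le\delta s_AH(\omega_A)+Cu.$$
For the upper bound, (21) and (22) give
$$H(\omega_A/F)\le CH(\omega/F)+C,\qquad H(\omega_N/F)\le H(\omega)\le(1-\zeta)H(\omega/F)+C.$$
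A sufficiently small fixed $y_1\in(0,\alpha]$ therefore satisfies
$$\mathbb E_{y_1}[s'H(\omega'/F)]\le sH(\omega/F)+Cu,\qquad X\le J(y_1)\le\delta\mathbb E_{y_1}X'+Cu.$$

In every case, (25) absorbs the errors $Cu$ once $C_1$ is large. Applying Lemma 3.2 to each of the two differences in (24) proves the claim.

*Step 5: the restriction is slack.* If $\omega>1$, equations (2), (22), and (24) give
$$\psi\le Cs+\delta s\{H(\omega)-(1-d)H(\omega q/\alpha)\}\le s\{C-\delta\zeta H(\omega)\}.$$
By (21), this is negative when $w\le\zeta'\varepsilon^{-1/\kappa}$, for a small constant $\zeta'>0$ and $\delta$ near one.

If $\omega\le1$, then $u=0$ and $x=\alpha$. Equations (2) and (24) give
$$\psi\le-c+s\{C\omega-\delta I(\omega)\}.$$
Since $s\le s_0$ and $I\ge0$, this is negative below some fixed $\omega_0>0$. By (23), it is also negative on $[\omega_0,1]$ when $\delta$ is near one.

Thus $\psi<0$ whenever $w\le\zeta'\varepsilon^{-1/\kappa}$. For small $\varepsilon$, this range includes every history at which effort was restricted. The inspector therefore has no profitable one-shot deviation in the original game. Every public history has positive probability, and completely mixed public perturbations supply consistent beliefs at private information sets. The profile is a sequential equilibrium with the required behavior. ∎
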